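# A Short Proof of 3-D Distributed Localization for Angle-Displacement Rigid Networks with Mixed Local Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short, self-contained proof of the theorem of Fang, Li and Xie on 3-D localization with mixed local relative measurements. The nodes are static and have distinct positions. Each senses, without noise and in its own frame, one of five quantities: relative position, distance, bearing, angle, or ratio of distances. Each free node belongs to a non-collinear group of five mutual neighbors. The theorem says that a linear distributed algorithm converges globally if the network has three non-collinear anchors and is infinitesimally angle-displacement rigid, the angle constraints being those among anchors. We obtain the displacement constraints as the null vectors of one explicit 4×4 matrix, without volumes, sign tests or reconstructed coordinates. Localizability then follows by evaluating one identity at two nodes, and uses only two anchors.

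*Index Terms—* Distributed localization, mixed measurements, angle-displacement rigidity, localizability.

## I. Introduction

In a sensor network, a few anchor nodes know where they are, and the remaining free nodes must infer their positions from relative measurements. A distributed algorithm does this through exchanges between neighbors only. This paper concerns the convergence theorem of Fang, Li and Xie [1] for networks whose nodes carry different sensors and share no orientation.

Earlier methods can be grouped by what is measured. Distances yield barycentric coordinates, and hence linear equations for the positions [2]–[4]. Bearings in a common frame are handled by bearing rigidity [5], and planar angle measurements are treated in [6]. Angle-displacement rigidity [7] covers five measurement types in 3-D, provided that all nodes use the same type. For mixed types, Lin et al. [8] solve a planar problem with three kinds of sensors, and [1] solves the 3-D problem with five.

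Most of the proof in [1] is spent turning measurements into linear equations, called displacement constraints. It distinguishes three placements of the relative-position sensors and eight sensor patterns on a triangle. It then distinguishes three geometric cases, two of which call algorithms from [3] and [4]. The report [9] shortens this last stage by reconstructing coordinates with multidimensional scaling. Localizability is finally deduced in [1] from the eigenvalues and ranks of skew-symmetric matrices.

We reprove Theorems 1–3 of [1], for the same algorithm and with no additional hypothesis, from three observations.

1. Every sensor provides either angles or ratios, so two vertices of any triangle provide the same kind of data.
2. The displacement constraints are the null vectors of a matrix in which each entry depends on the shape of one triangle.
3. A solution of the homogeneous scalar equations gives an infinitesimal motion in any direction we choose. The direction from an anchor to a free node shows, by rigidity, that the solution vanishes at that node.

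The algorithm, and the plan of passing through distance ratios by the sine rule, are those of [1] and [9]. The other ingredients also have precedents. Liu, Jing and Wang [10] split the nodes of a planar network into signed-angle and ratio sensors, and show that a complete graph is then determined up to similarity. Lemma 1 below is a counterpart for unsigned angles in space. Recovering inner products from distances is classical [11], and local Gram matrices give the weights of locally linear embedding [12]. Encoding affine relations in a scalar matrix is standard in affine rigidity [13], and testing localizability on motions that fix the anchors appears in [5]. The contribution here is the shorter proof that results from combining these ideas with the choice of direction in observation 3.

Sections II and III give the definitions and the problem. Section IV contains the proofs and compares them with the earlier ones. Section V gives two examples, and Section VI concludes.

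## II. Preliminaries of Angle-Displacement Rigidity

### A. Notations

A network $(\mathcal G,p)$ is an undirected graph on the nodes $1,\dots,n$ together with positions $p_i\in\mathbb R^3$. The first $n_a$ nodes are anchors and the other $n_f\ge1$ are free. The stacked position vector $p$ splits accordingly into $p_a$ and $p_f$. A *clique* is a set of mutual neighbors. A set of nodes is *non-collinear* if no line contains all of it. We write

$$e_{ij}=p_j-p_i,\qquad d_{ij}=\|e_{ij}\|,\qquad r_{ijk}=d_{ij}/d_{ik}\quad(k\ne i).$$

In particular, $r_{iik}=0$ and $r_{ikk}=1$. The angle at node $i$ between $e_{ij}$ and $e_{ik}$ is $\theta_{ijk}\in[0,\pi]$. The symbol $\otimes$ denotes the Kronecker product.

### B. Angle Constraints and Displacement Constraints

**Definition 1.** An *angle constraint* on a clique of three anchors $i,j,k$ is a relation

$$w_{ik}\,e_{ik}^Te_{ij}+w_{ki}\,e_{ki}^Te_{kj}=0 \tag{1}$$

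that holds at $p$, with constant coefficients not both zero.

**Definition 2.** A *displacement constraint* with center $i$, on a set $S$ of four neighbors of $i$, is a relation

$$\sum_{k\in S}\mu_{ik}\,e_{ik}=0 \tag{2}$$

that holds at $p$, with a constant coefficient vector $\mu=(\mu_{ik})_{k\in S}\neq0$.

*Remark 1.* Angle constraints involve anchors only, as in [1, Secs. IV-B and IV-C] and [7, Remarks 1 and 7]. Example 2 shows that the theorem would be false without this convention.

### C. Angle-Displacement Rigidity

Fix any finite family of constraints of the two kinds. Stack the left sides of (1) into a function $B(p_a)$. Let $L$ be the matrix with $n$ columns and one row for each constraint (2). That row has $\mu_{ik}$ in column $k\in S$, $-\sum_{k\in S}\mu_{ik}$ in column $i$, and zeros elsewhere. The displacement constraints then read

$$(L\otimes I_3)\,p=0. \tag{3}$$

Split $L=[L_a\ \ L_f]$ into anchor columns and free columns. The *rigidity matrix* is the Jacobian of all the constraints, with their coefficients held fixed:

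$$R(p)=\begin{bmatrix}\partial B/\partial p_a&0\\ L_a\otimes I_3&L_f\otimes I_3\end{bmatrix}. \tag{4}$$

**Definition 3** ([1], [7]). The network is *infinitesimally angle-displacement rigid* if every $\delta p$ with $R(p)\delta p=0$ is a combination of an infinitesimal scaling, rotation and translation. That is, for some $s\in\mathbb R$, $A=-A^T\in\mathbb R^{3\times3}$ and $b\in\mathbb R^3$,

$$\delta p_k=(sI_3+A)\,p_k+b,\qquad k=1,\dots,n. \tag{5}$$

## III. Problem Statement

The network is static and the measurements are exact. The frame of node $i$ differs from the global frame by an unknown rotation $Q_i$. Each node belongs to one of five classes, according to what it measures about its neighbors $j,k$.

| Class | Measurement of node $i$ |
|---|---|
| $\mathcal R$ | local relative positions $Q_i^Te_{ij}$ |
| $\mathcal D$ | distances $d_{ij}$ |
| $\mathcal Ro\mathcal D$ | ratios $r_{ijk}$ |
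| $\mathcal B$ | local bearings $Q_i^Te_{ij}/d_{ij}$ |
| $\mathcal A$ | angles $\theta_{ijk}$ |

The standing assumption of [1] is the following.

**Assumption 1.** The positions are pairwise distinct. Every anchor lies in a clique of three anchors. Every free node lies in a non-collinear clique of five nodes.

Such a clique of five may be planar and may contain collinear triples.

**Problem 1.** Using the measurements, the anchor positions and communication between neighbors, generate estimates $\hat p_i(t)$ that tend to $p_i$ for every free node $i$, from any initial values.

## IV. Network Localization with Mixed Measurements

### A. Construction of Displacement Constraints

Rotations preserve lengths and inner products. Hence a node $i\in\mathcal R\cup\mathcal D\cup\mathcal Ro\mathcal D$ knows the ratios $r_{ijk}$ for its neighbors $j,k$, and a node $i\in\mathcal B\cup\mathcal A$ knows the angles $\theta_{ijk}$. We call them *ratio nodes* and *angle nodes*, respectively.

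**Lemma 1.** *In a non-collinear clique with distinct positions, every ratio $r_{ijk}$ can be computed from the measurements taken within the clique.*

*Proof.* Among any three nodes, two are of the same kind. Call them $i,j$, and call the third $k$. If $i,j$ are ratio nodes, then

$$d_{ij}:d_{ik}:d_{jk}=1:r_{ikj}:r_{jki}.$$

If they are angle nodes, they know $\alpha=\theta_{ijk}$ and $\beta=\theta_{jik}$. For a non-collinear triple, the sine rule then gives

$$d_{ij}:d_{ik}:d_{jk}=\sin(\alpha+\beta):\sin\beta:\sin\alpha .$$

This settles all non-collinear triples. The same data reveal whether a triple is collinear: a triangle inequality is tight in the first case, and $\sin\alpha=0$ in the second.

If $i,j,k$ are collinear, take a node $h$ of the clique off their line. The triples $i,j,h$ and $i,h,k$ are non-collinear, and $r_{ijk}=r_{ijh}\,r_{ihk}$. ∎

**Lemma 2.** *Suppose the positions are distinct. Let $S$ be a set of four neighbors of node $i$, and define the $4\times4$ matrix*

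$$H_{jk}=1+r_{ikj}^2-r_{jki}^2,\qquad j,k\in S. \tag{6}$$

*Then $\mu$ satisfies (2) if and only if $H\mu=0$, and a nonzero solution exists.*

*Proof.* By the cosine rule,

$$H_{jk}=\frac{d_{ij}^2+d_{ik}^2-d_{jk}^2}{d_{ij}^2}=\frac{2\,e_{ij}^Te_{ik}}{d_{ij}^2}.$$

So $H\mu=0$ says that $\sum_{k\in S}\mu_{ik}e_{ik}$ is orthogonal to every $e_{ij}$ with $j\in S$. The sum lies in the span of these vectors, so this happens exactly when it is zero. A nonzero solution exists because four vectors in $\mathbb R^3$ are linearly dependent. ∎

*Remark 2.* The two lemmas produce every displacement constraint on a non-collinear clique of five, with any center. In particular, they produce the ones selected in [1]. A center in $\mathcal R$ needs no clique, since it knows the inner products $e_{ij}^Te_{ik}$, and hence $H$, directly. The results below hold for any family of constraints, however it was obtained.

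### B. Network Localizability

Following [1], the network is *localizable* if

$$J(\hat p)=\|(L\otimes I_3)\hat p\|^2$$

has a unique minimizer subject to $\hat p_a=p_a$. For such $\hat p$, let $\varepsilon=\hat p_f-p_f$ be the error. Subtracting (3) gives

$$(L\otimes I_3)\,\hat p=(L_f\otimes I_3)\,\varepsilon. \tag{7}$$

By (4), the block of the information matrix $R(p)^TR(p)$ belonging to the free nodes is

$$M_{ff}=L_f^TL_f\otimes I_3 .$$

**Theorem 1.** *The network is localizable if and only if $M_{ff}$ is nonsingular, that is, if and only if $\mathrm{Null}(L_f)=\{0\}$.*

*Proof.* By (7), the minimum of $J$ is zero. It is attained exactly when $\varepsilon$ lies in $\mathrm{Null}(L_f\otimes I_3)=\mathrm{Null}(M_{ff})$. ∎

**Theorem 2.** *A network with distinct positions is localizable if it is infinitesimally angle-displacement rigid and has at least two anchors.*

*Proof.* Let $L_fv_f=0$, and extend $v_f$ to $v\in\mathbb R^n$ by zeros on the anchors. Nodes 1 and 2 are anchors, so $v_1=v_2=0$. Fix a free node $i$ and set

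$$\delta p_k=v_k\,e_{1i},\qquad k=1,\dots,n.$$

This motion fixes the anchors, and $(L_f\otimes I_3)\delta p_f=(L_fv_f)\otimes e_{1i}=0$. By (4), $R(p)\delta p=0$, so $\delta p$ has the form (5). Subtracting the equation for node 1 from that for node $k$ gives $v_ke_{1i}=(sI_3+A)e_{1k}$. Since $e_{1k}^TAe_{1k}=0$,

$$v_k\,e_{1k}^Te_{1i}=s\,d_{1k}^2\qquad\text{for every node }k. \tag{8}$$

Taking $k=2$ gives $s=0$. Taking $k=i$ then gives $v_i=0$. As $i$ was arbitrary, $v_f=0$, and Theorem 1 applies. ∎

### C. Distributed Localization Algorithm

The anchors hold $\hat p_a=p_a$, and each free node $i$ runs

$$\dot{\hat p}_i=-\sum_c L_{ci}\,z_c,\qquad z_c=\sum_k L_{ck}\,\hat p_k, \tag{9}$$

where $c$ ranges over the displacement constraints. Only the constraints involving $i$ contribute. The center of each, which is $i$ or a neighbor of $i$, can form $z_c$ from its own estimate and those of its neighbors.

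A constraint centered at $i$, and a constraint centered at $j$ with $i\in S$, contribute respectively

$$\Big(\sum_{k\in S}\mu_{ik}\Big)\sum_{k\in S}\mu_{ik}(\hat p_k-\hat p_i)
\qquad\text{and}\qquad
\mu_{ji}\sum_{k\in S}\mu_{jk}(\hat p_j-\hat p_k).$$

These are the terms $N$ and $\bar N$ of [1], so (9) is exactly the algorithm proposed there.

**Theorem 3.** *Let Assumption 1 hold, with any assignment of the five sensor types and with exact measurements. Then every free node can compute the displacement constraints on each non-collinear clique of five that contains it. Suppose further that*

1. *the network is infinitesimally angle-displacement rigid for the family of constraints in use;*
2. *there are at least two anchors.*

*Then $\lambda=\lambda_{\min}(M_{ff})$ is positive, and every solution of (9) satisfies*

$$\|\hat p_f(t)-p_f\|\le \exp(-\lambda t)\,\|\hat p_f(0)-p_f\|,\qquad t\ge0.$$

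*Proof.* The first claim follows from Lemmas 1 and 2. By (7), algorithm (9) reads $\dot\varepsilon=-M_{ff}\,\varepsilon$. The matrix $M_{ff}=L_f^TL_f\otimes I_3$ is symmetric and positive semidefinite, and it is nonsingular by Theorems 1 and 2. Hence $\lambda>0$, and $\varepsilon(t)=\exp(-M_{ff}t)\,\varepsilon(0)$ obeys the bound. ∎

A network with three non-collinear anchors satisfies condition 2, so this contains [1, Theorem 3].

*Remark 3.* Under Assumption 1, the weaker anchor condition admits no new networks. Indeed, let $\phi$ be an affine function vanishing at the anchors, and put $v_k=\phi(p_k)$. Then $L_fv_f=Lv=0$ by (2), so conditions 1 and 2 force $v=0$. Every node therefore lies in the affine hull of the anchors. Thus three anchors are automatically non-collinear, and four are non-coplanar unless the whole network is planar.

### D. Discussion

The proof differs from the earlier ones in three places.

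(i) **Ratios.** The three placements and eight sensor patterns of [1] become two cases. Lemma 1 also covers a degeneracy left untreated in [1], where the ratios are read from six triangles with a common vertex. For a square together with its center, one of those triangles is flat whichever vertex is chosen. If all five nodes measure angles, the sine rule gives $0/0$ on that triangle.

(ii) **Coefficients.** Lemma 2 replaces Section IV-A of [1], with its two Cayley–Menger tests, its three algorithms, and the embedding and sign procedures imported from [4] and [3]. The route in [9] centers a matrix of squared distances, takes its singular value decomposition, builds a copy of the five points, and solves (2) for the copy. Formula (6) needs neither a copy nor a common unit of length.

(iii) **Localizability.** In [1], the zeros of a general motion (5) are located by examining the spectrum and rank of $sI_3+A$, separately for $s\neq0$ and $s=0$. Here the rotation drops out of (8), and two substitutions finish the argument. The only property of the angle constraints that we use is that they involve no free node.

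The final passage from positive definiteness to convergence is the standard one, as in [1]. The noise analysis and the sequential algorithm of [1] are separate results and are not revisited.

## V. Examples

Both examples use the complete graph on five nodes.

**Example 1 (a collinear triple).** Take the anchors

$$p_1=(1,0,0)^T,\quad p_2=(-2,0,0)^T,\quad p_3=(0,1,0)^T,\quad p_4=(0,0,1)^T$$

and the free node $p_5=0$. Let $1,5\in\mathcal A$, $2\in\mathcal B$, $3\in\mathcal D$ and $4\in\mathcal Ro\mathcal D$.

Nodes 1, 2, 5 are collinear angle nodes, so their own triangle gives no ratio. The triangles $5,2,3$ and $5,1,3$ give $r_{523}=2$ and $r_{531}=1$, whence $r_{521}=2$. With center 5, formula (6) yields

$$H=\begin{bmatrix}2&-4&0&0\\-1&2&0&0\\0&0&2&0\\0&0&0&2\end{bmatrix}.$$

Its null space is spanned by $(2,1,0,0)^T$, which is the constraint $2e_{51}+e_{52}=0$. With this constraint, (9) becomes

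$$\dot{\hat p}_5=3\,[\,2(p_1-\hat p_5)+(p_2-\hat p_5)\,]=-9\,\hat p_5,$$

and $\hat p_5$ tends to $p_5$.

**Example 2 (the convention in Remark 1 is needed).** Let $p_1=0$, let $p_2,p_3,p_4$ be the standard basis vectors, and let $p_5=(1,1,1)^T$. Take 1, 2, 3 as anchors. They are non-collinear, and Assumption 1 holds. Every displacement constraint is a multiple of

$$p_2+p_3+p_4-2p_1-p_5=0.$$

This relation survives a common translation of nodes 4 and 5, so the network is not localizable.

Now suppose that (1) were imposed on all triples $i<j<k$, including those with free nodes. A motion preserving the displayed relation has the form $\delta p_k=Xp_k+b$. Put $Y=X+X^T$. The triples $(1,2,3)$, $(1,2,4)$ and $(1,3,4)$ force $Y$ to be diagonal. The triples $(1,2,5)$ and $(1,3,5)$ then give

$$2Y_{11}=Y_{22}+Y_{33},\qquad 2Y_{22}=Y_{11}+Y_{33}.$$

So $Y$ is a multiple of $I_3$, and the motion has the form (5). The network would count as rigid although it is not localizable.

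## VI. Conclusion

Under Assumption 1 and with exact measurements, the localization theorem of [1] follows from the sine rule, the cosine rule and elementary linear algebra. The measurements give the distance ratios in each non-collinear clique, and the null space of (6) gives the displacement constraints. For an infinitesimally angle-displacement rigid network with at least two anchors, identity (8) shows that these constraints determine the free nodes. The distributed algorithm then converges exponentially from every initial estimate.
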